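# A short proof that the likelihood detects the period of a random walk's environment

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a nearest neighbor random walk on $\mathbb Z$ whose probabilities of stepping to the right lie in $(0,1)$ and have least period $d_0$. Rémillard and Vaillancourt showed that the limiting log-likelihood per step of the model with period $d$ is largest exactly when $d_0$ divides $d$. We prove this, together with the existence of the limit, from the law of large numbers for one finite Markov chain and Jensen's inequality. No limit has to be evaluated. We then recover their explicit formulas by symmetry, show that the first local maximum of the likelihood can miss $d_0$, and give a strongly consistent penalized estimator. We also give a short proof of their ergodicity theorem for stationary environments, assuming an invariant density and ergodicity of the $d$-th power of the shift.

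**Keywords:** Random walks, periodic environments, maximum likelihood, conditional entropy

## 1 Introduction

A single trajectory of a random walk carries information about the environment in which it moves. Our subject is the theorem of Rémillard and Vaillancourt (2019), hereafter RV, which says that the likelihood of the trajectory reveals the period of that environment.

Let $p:\mathbb Z\to(0,1)$, and let $X=(X_t)_{t\ge0}$ be the Markov chain started at a fixed $X_0\in\mathbb Z$, with steps $\Delta X_t=X_t-X_{t-1}\in\{-1,1\}$ satisfying

$$\mathbb P(\Delta X_t=1\mid X_{t-1}=x)=p(x). \tag{1}$$

For random $p$, Adelman and Enriquez (2004) studied what one trajectory tells about the law of the environment, and Comets et al. (2014, 2016) developed likelihood methods for iid environments. Walks with periodic $p$ were studied by Pyke (2003) in connection with Parrondo's games, and in higher dimensions by Rédl and Vető (2010). When the least period $d_0$ is unknown, RV fit a model for each trial period $d$ and compare the resulting log-likelihoods.

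The only earlier proof of their theorem that we know is their own (RV, Appendices A.1–A.3), and it has three stages. A martingale argument and the ergodic theorem give the limits for a correct period. The Chinese remainder theorem and the identification of an invariant law modulo $\operatorname{lcm}(d,d_0)$ then give formulas for an incorrect period. Finally, these formulas are rearranged into a sum of relative entropies.

We compare the limits without computing them. Both are conditional entropies of the same step, and the comparison only requires that every residue class have positive frequency. This removes the martingale argument, the Chinese remainder theorem, the identification of the invariant law and the rearrangement of sums. The whole proof is in A.1.

The ingredients are classical. Reduction modulo a common multiple occurs in RV (Appendix A.2), and they use a chain of pairs and Jensen's inequality for positive recurrent walks (Appendix A.4). Comparing conditional entropies is also the usual way to exclude orders that are too small in Markov order estimation; see Csiszár and Shields (2000) and van Handel (2011). Our contribution is to combine these ideas so that the computations become unnecessary.

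Section 2 treats periodic environments and Section 3 stationary ones. The proofs are in the appendix and use no result of RV. All references to RV are to the report version.

## 2 Estimation in a periodic environment

Throughout this section, $p:\mathbb Z\to(0,1)$ is periodic with least period $d_0$, so its periods are exactly the multiples of $d_0$. Write $(x)_d$ for the class of $x$ in $\mathbb Z_d=\mathbb Z/d\mathbb Z$. We identify $d$-periodic functions on $\mathbb Z$ with functions on $\mathbb Z_d$.

### 2.1 The likelihood for a trial period

For $d\ge1$ and $i\in\mathbb Z_d$, count the visits to the class $i$ and the right steps taken from it:

$$V^{(d)}_{n,i}=\sum_{t=1}^n\mathbb I\{(X_{t-1})_d=i\},\qquad A^{(d)}_{n,i}=\sum_{t=1}^n\mathbb I\{(X_{t-1})_d=i,\ \Delta X_t=1\}.$$

Let $H(x)=-x\log x-(1-x)\log(1-x)$, with $H(0)=H(1)=0$. Over $d$-periodic functions with values in $[0,1]$, the maximum likelihood estimator and the maximal log-likelihood are

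$$p_n^{(d)}(i)=A^{(d)}_{n,i}\big/V^{(d)}_{n,i},\qquad L_{n,d}=-\sum_{i\in\mathbb Z_d}V^{(d)}_{n,i}\,H\{p_n^{(d)}(i)\}, \tag{2}$$

where $0/0$ is read as $1/2$.

### 2.2 Identification of the least period

The main result is Theorem 1 of RV, with the existence of the limit included in the statement. It is proven in A.1.

**Theorem 1** *Let $p:\mathbb Z\to(0,1)$ have least period $d_0$. For every $d\ge1$, $L_{n,d}/n$ converges almost surely to a constant $\mathcal L_d$. If $d_0$ divides $d$, then $\mathcal L_d=\mathcal L_{d_0}$. Otherwise, $\mathcal L_d<\mathcal L_{d_0}$.*

The values of the limits play no part in the proof, but they follow from it by a symmetry argument, given in A.2. This recovers Propositions 1 and 2 of RV.

**Proposition 1** *In the setting of Theorem 1, let $\pi$ be the invariant probability of the chain $(X_t)_{d_0}$ and let $m=\gcd(d,d_0)$. Write $\sum_{j\sim i}$ for the sum over those $j\in\mathbb Z_{d_0}$ that are congruent to $i$ modulo $m$. Then, almost surely,*

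$$\frac{V^{(d)}_{n,i}}n\to\frac md\sum_{j\sim i}\pi_j,\qquad \frac{A^{(d)}_{n,i}}n\to\frac md\sum_{j\sim i}\pi_jp(j). \tag{3}$$

*Consequently, $p_n^{(d)}$ converges almost surely to an $m$-periodic function $p^{(d)}$, and*

$$p^{(d)}(i)=\frac{\sum_{j\sim i}\pi_jp(j)}{\sum_{j\sim i}\pi_j},\qquad \mathcal L_d=-\sum_{j\in\mathbb Z_{d_0}}\pi_jH\{p^{(d)}(j)\}=\mathcal L_m. \tag{4}$$

*In particular, $p^{(d)}=p$ when $d_0$ divides $d$.*

### 2.3 Estimation of the least period

Theorem 1 identifies $d_0$ as the first *global* maximizer of $d\mapsto\mathcal L_d$. RV propose to estimate it by the first *local* maximum. That rule does not follow from the theorem, and it can fail.

**Example 1** *Take $d_0=4$ and $(p(1),p(2),p(3),p(4))=(\frac14,\frac34,\frac12,\frac34)$. By (4), $\mathcal L_3=\mathcal L_1$. The function $p^{(2)}$ equals $\frac34$ at even sites and is at most $\frac12$ at odd sites, and $p^{(1)}$ is its mean under $\pi$. Strict concavity of $H$ gives $\mathcal L_1<\mathcal L_2$. Hence, almost surely, the first local maximum of $d\mapsto L_{n,d}$ is at $d=2$ for all large $n$.*

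A penalty repairs the rule without any prior bound on $d_0$, as in order estimation (Kieffer, 1993). Let $\hat d_n$ be the least maximizer over $d\ge1$ of

$$L_{n,d}-8d\log(n+1). \tag{5}$$

It exists because $L_{n,d}\le0$. The following result is proven in A.3.

**Corollary 1** *In the setting of Theorem 1, almost surely, $\hat d_n=d_0$ for all large $n$ and $p_n^{(\hat d_n)}\to p$.*

## 3 Convergence of the estimator in stationary environments

Let $T$ be an invertible measure preserving transformation of a probability space $(E,\mathcal E,\mu)$, and let $\alpha_0:E\to(0,1)$ be measurable. Given $e\in E$, the walk follows (1) with $p(x)=\alpha_0(T^xe)$. As in RV, suppose that a probability density $\phi$ on $E$ satisfies

$$\phi=(\alpha_0\phi)\circ T^{-1}+\{(1-\alpha_0)\phi\}\circ T\qquad\mu\text{-a.s.} \tag{6}$$

Such a density exists in the ballistic case (Alili, 1999).

Fix $d\ge1$ and consider the Markov chain $\mathfrak X_t=((X_t)_d,T^{X_t}e)$ on $\mathbb Z_d\times E$. Let $\nu$ be the product of the uniform law on $\mathbb Z_d$ with $\mu$. The next result, proven in A.4, contains Theorem 3 and Corollary 1 of RV. Their irreducibility assumption is not needed.

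**Theorem 2** *Suppose that $T^d$ is ergodic and that the probability density $\phi$ satisfies (6). Set $\varphi(j,e)=\phi(e)$ and $\bar\alpha=\int\alpha_0\phi\,d\mu$. Then $\varphi\,d\nu$ is invariant and ergodic for $\mathfrak X$, and it is the only invariant probability that is absolutely continuous with respect to $\nu$. For $\mu$-almost every $e$ and every $i\in\mathbb Z_d$, almost surely,*

$$V^{(d)}_{n,i}/n\to1/d,\qquad A^{(d)}_{n,i}/n\to\bar\alpha/d,\qquad p_n^{(d)}(i)\to\bar\alpha,\qquad L_{n,d}/n\to-H(\bar\alpha).$$

**Remark 1** *Absolute continuity is part of the setting of RV (Section 4), and uniqueness fails without it. If $T$ is the shift on $(0,1)^{\mathbb Z}$, every constant environment carries an invariant ergodic probability.*

## 4 Conclusion

For a periodic environment with values in $(0,1)$, the limit $-\mathcal L_d$ is the entropy of a step given the position modulo $d$. It is smallest exactly when that residue determines the law of the step, that is, when $d$ is a period. This observation proves the identification theorem, and a logarithmic penalty turns it into a consistent estimator.

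## A Proofs of the main results

### A.1 Proof of Theorem 1

We use the law of large numbers for finite Markov chains (Norris, 1997, Sections 1.7 and 1.10). It states that an irreducible chain on a finite set has a unique invariant probability, that every state has positive mass, and that from any initial law the frequency of visits to each state converges almost surely to its mass. Aperiodicity is not required.

Set $N=dd_0$. Since $N$ is a period of $p$, the pairs $((X_{t-1})_N,\Delta X_t)$, $t\ge1$, form a Markov chain on $\mathbb Z_N\times\{-1,1\}$. From $(y,s)$, it moves to $(y+s,1)$ with probability $p(y+s)$, and to $(y+s,-1)$ otherwise. It is irreducible because every finite string of steps has positive probability.

Let $(Y,\xi)$ have the invariant law. Then $Y$ takes every value in $\mathbb Z_N$ with positive probability. Also $\mathbb P(\xi=1\mid Y)=p(Y)$, since this holds after one transition from any initial law. Hence, for $k\in\{d,d_0\}$ and $i\in\mathbb Z_k$, almost surely,

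$$V^{(k)}_{n,i}/n\to\mathbb P\{(Y)_k=i\}>0,\qquad A^{(k)}_{n,i}/n\to\mathbb E[\,p(Y);\,(Y)_k=i\,]. \tag{7}$$

Substituting in (2) shows that $L_{n,k}/n$ converges almost surely to

$$\mathcal L_k=-\mathbb E\,H\big(\mathbb E[\,p(Y)\mid(Y)_k\,]\big).$$

Now $p(Y)$ is a function of $(Y)_{d_0}$, and $H$ is strictly concave. By Jensen's inequality,

$$\mathcal L_d=-\mathbb E\,H\big(\mathbb E[\,p(Y)\mid(Y)_d\,]\big)\ \le\ -\mathbb E\,H\{p(Y)\}=\mathcal L_{d_0},$$

with equality if and only if $p(Y)$ is almost surely a function of $(Y)_d$. Since $Y$ has full support, this happens if and only if $d$ is a period of $p$, that is, if and only if $d_0$ divides $d$. ∎

### A.2 Proof of Proposition 1

Keep the notation of A.1. By (7), $(Y)_{d_0}$ has law $\pi$, since both laws give the limiting frequencies of $(X_t)_{d_0}$. The map $(y,s)\mapsto(y+d_0,s)$ preserves the transition probabilities. By uniqueness of the invariant law, $Y+d_0$ has the same law as $Y$.

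For a $d_0$-periodic function $f$ and $i\in\mathbb Z$, put $g(i)=\mathbb E[f(Y);\,Y\equiv i \bmod d]$. The function $g$ has period $d$ by definition and period $d_0$ by the symmetry above, so it has period $m$. Therefore

$$\frac dm\,g(i)=\sum_{l=0}^{d/m-1}g(i+lm)=\mathbb E[f(Y);\,Y\equiv i \bmod m]=\sum_{j\sim i}\pi_jf(j).$$

Taking $f=1$ and $f=p$ turns (7) into (3). Substituting (3) in (2) gives (4), because each $j\in\mathbb Z_{d_0}$ is congruent modulo $m$ to exactly $d/m$ elements of $\mathbb Z_d$. ∎

### A.3 Proof of Corollary 1

We use the counting bound for maximized likelihoods familiar from universal coding (Shtarkov, 1987). Let $P_q(w)$ be the probability of the $n$-step path $w$ from $X_0$ in the environment $q$, and let $W$ be the observed path. The set $Q$ of possible values of $p_n^{(d)}$ has at most $(n+1)^{2d}$ elements. Since $e^{L_{n,d}}\le\sum_{q\in Q}P_q(W)$ and $e^{L_{n,d_0}}\ge P_p(W)$,

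$$\mathbb E\,e^{L_{n,d}-L_{n,d_0}}\le\sum_{q\in Q}\sum_wP_q(w)\le(n+1)^{2d}.$$

By Markov's inequality, the event $L_{n,d}-L_{n,d_0}\ge4d\log(n+1)$ has probability at most $(n+1)^{-2d}$, which is summable over $n,d\ge1$. By the Borel–Cantelli lemma, almost surely, for all large $n$ and all $d\ge2d_0$,

$$L_{n,d}-L_{n,d_0}<4d\log(n+1)\le8(d-d_0)\log(n+1).$$

Thus no $d\ge2d_0$ maximizes (5). The finitely many $d<2d_0$ other than $d_0$ are not multiples of $d_0$. For each of them, $L_{n,d_0}-L_{n,d}$ grows linearly in $n$ by Theorem 1, and so it dominates the penalty. Hence $\hat d_n=d_0$ eventually, and $p_n^{(d_0)}\to p$ by (7). ∎

### A.4 Proof of Theorem 2

We apply the classical invariant set argument for the environment seen from the particle (Kozlov, 1985; Zeitouni, 2004) to the product space. It replaces the computation with harmonic functions in RV.

Recall that a measurable set is absorbing if the chain, started at any of its points, almost surely stays in it. An invariant probability is ergodic if and only if every absorbing set has measure $0$ or $1$. In that case, time averages of a bounded measurable function converge almost surely to its integral, from almost every starting point (Douc et al., 2018, Chapter 5).

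Put $\tau(j,e)=(j+1,Te)$ and $a(j,e)=\alpha_0(e)$. The map $\tau$ preserves $\nu$. The chain moves from $z$ to $\tau z$ with probability $a(z)>0$, and to $\tau^{-1}z$ otherwise. One step therefore sends $f\,d\nu$ to $Kf\,d\nu$, where

$$Kf=(af)\circ\tau^{-1}+\{(1-a)f\}\circ\tau.$$

By (6), $K\varphi=\varphi$, which is invariance. Next, observe that

$$\tau C\subset C\ \text{ up to a }\nu\text{-null set}\quad\Longrightarrow\quad\nu(C)\in\{0,1\}. \tag{8}$$

Indeed, the sections $C_j=\{e:(j,e)\in C\}$ satisfy $TC_j\subset C_{j+1}$ up to null sets. Going around $\mathbb Z_d$ shows that they all have the same measure and that they are $T^d$-invariant up to null sets. Their common measure is thus $0$ or $1$.

Since $a>0$, every absorbing set satisfies $\tau C\subset C$, so (8) gives ergodicity.

If $f\ge0$ and $Kf=f$, then $f\circ\tau\ge af$, so (8) applies to $\{f>0\}$. In particular, $\varphi>0$ almost everywhere. Let $\psi$ be another invariant probability density and take $f=(\psi-\varphi)^+$. Then $Kf\ge f$, and the two sides have the same integral, so $Kf=f$. The set $\{\psi>\varphi\}$ cannot have full measure, so it is null. Hence $\psi=\varphi$.

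Finally, since $\varphi>0$, the law of $\mathfrak X_0$ when $e$ has law $\mu$ is absolutely continuous with respect to $\varphi\,d\nu$. The ergodic theorem gives, almost surely,

$$\frac{V^{(d)}_{n,i}}n\to\frac1d,\qquad\frac1n\sum_{t=1}^n\mathbb I\{(X_{t-1})_d=i\}\,\alpha_0(T^{X_{t-1}}e)\to\frac{\bar\alpha}d.$$

The last sum differs from $A^{(d)}_{n,i}$ by a martingale with bounded increments, which is $o(n)$ almost surely. The remaining limits follow from (2). ∎
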